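# A Preconditioned Three-Term Conjugate Gradient Algorithm with the Optimal Convergence Order among Deterministic Line Search Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Li, and Yuan gave a restarted three-term conjugate gradient (CG) algorithm with $n$-step quadratic convergence for uniformly convex functions on $\Re^n$ whose Hessian is Lipschitz continuous near the minimizer. Under the same assumptions, with $n\ge2$, this paper presents a three-term algorithm whose order per iteration is the root $\lambda>1$ of $\lambda^{n-1}=\lambda^{n-2}+1$. Its $n$-step order $\lambda^n$ is at least $4$ and is asymptotic to $n/\ln n$. The algorithm stores an $n\times n$ preconditioner, eventually uses two gradients per iteration, and needs no assumption on the independence of its directions. We also prove that no deterministic method which evaluates the function and its gradient only on its search lines has a larger worst-case order. If gradients are used only at the iterates, the worst-case order is strictly smaller than $\lambda$, even with exact line searches. The optimal order is also determined for Hölder continuous Hessians with a known exponent.

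## 1. Introduction

Consider the problem

$$\min_{x\in\Re^n} f(x), \tag{1}$$

where $n\ge 2$ and $f$ is twice continuously differentiable and uniformly convex, with gradient $g$ and minimizer $x^*$. A line search method for (1) computes

$$x_{k+1}=x_k+\alpha_kd_k,\quad k=0,1,2,\cdots. \tag{2}$$

Write $g_k=g(x_k)$ and let $\|\cdot\|$ be the Euclidean norm. Wu, Li, and Yuan [1] studied the three-term WYL direction, given by $d_0=-g_0$ and

$$d_k=-g_k+\frac{g_k^Ty^{WYL}_{k-1}}{\|g_{k-1}\|^2}d_{k-1}-\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}y^{WYL}_{k-1},\qquad y^{WYL}_{k-1}=g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}. \tag{3}$$

Their RWYL algorithm restarts every $r$ iterations and spends a second gradient in each iteration on the initial step length. Their main theorem [1, Theorem 11], in which $r\ge n$ is implicit, states that

$$\limsup_{k\to\infty}\frac{\|x_{kr+n}-x^*\|}{\|x_{kr}-x^*\|^2}<\infty \tag{4}$$

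if $\nabla^2f$ is Lipschitz continuous near $x^*$. Results of this type go back to Cohen [2], and Li and Tian [3] obtained one for a three-term PRP method.

More is known for methods that store a matrix. Burmeister [4] proved $n$-step quadratic convergence of the DFP method, and Ritter [5] and Powell [6] refined this estimate. Assuming that the directions are uniformly linearly independent, Schuller [7] showed that certain quasi-Newton methods have R-order at least the positive root of $t^n=t^{n-1}+1$. For nonlinear equations, Griewank et al. [8] obtained the root of $t^{n+1}=t^n+1$ without such an assumption. Recently, doubly exponential convergence of BFGS with other curvature pairs was studied in [9], and Liu et al. [10] showed that the Q-order of BFGS with exact line search can equal one.

This paper determines how far (4) can be improved within the form (2). Let $\nu\in(0,1]$ be a known Hölder exponent of $\nabla^2f$ near $x^*$, so that $\nu=1$ is the case of [1]. Define $\lambda>\tau>1$ by

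$$\lambda^{n-1}=\lambda^{n-2}+\nu,\qquad \tau^n=\tau^{n-1}+\nu. \tag{5}$$

The results, which assume exact arithmetic, are the following.

(i) A preconditioned three-term algorithm converges globally and, unless it terminates, satisfies

$$\|x_{k+1}-x^*\|\le c\,\|x_k-x^*\|\,\|x_{k-n+2}-x^*\|^\nu$$

for all large $k$. Its order is exactly $\lambda$ (Theorem 6).

(ii) For $\nu=1$, its $n$-step order is $\lambda^n\ge4$, in place of the $2$ in (4), and $\lambda^n\sim n/\ln n$ (Corollary 7).

(iii) No deterministic method that reads $f$ and $g$ only on its search lines has worst-case order above $\lambda$. If it reads $g$ only at the iterates, the bound drops to $\tau$ (Theorem 10).

The last bound applies to RWYL and to the classical CG and quasi-Newton methods, so none of them can be guaranteed the order in (i). Unlike RWYL, the new algorithm needs $O(n^2)$ storage.

Section 2 gives the motivation and the algorithm, and Section 3 proves global convergence. Section 4 establishes the order of convergence, and Section 5 shows that it is optimal.

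## 2. Motivation and Algorithm

The algorithm differs from RWYL in three ways. First, curvature information is kept in a preconditioner rather than discarded periodically. Second, the extra gradient is evaluated at the end of the line search, where it measures the Hessian much closer to $x^*$. Third, the direction is tilted slightly, so that the next error points along the direction in which the curvature information is oldest. The next line search removes that error and renews that information. In this way the tilt keeps any $n$ consecutive directions nearly conjugate.

Several ingredients are known. The three-term form is due to Zhang, Zhou, and Li [11], and the use of the Hessian at the new point is due to Daniel [12]. The link between BFGS and preconditioned CG is described by Nazareth [13]. Safeguards that maintain linear independence are familiar in secant methods (see [14]).

The fast iterations are grouped in *cycles*. A cycle has a parameter $\omega\ge2$, and its iterations are numbered from $0$. Put

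$$r_k=\|g_k\|,\qquad s_k=r_k^\nu,\qquad \mu_k=\omega\, r_k\,s_{k-n+2}, \tag{6}$$

with $r_j=r_0$ and $s_j=s_0$ for $j<0$. Write $u_k=d_k/\|d_k\|$. Given a symmetric positive definite $B_0$, let $\hat d_0=-B_0g_0$ and, for $k\ge1$,

$$\hat d_k=-B_{k-1}g_k+\beta_ku_{k-1}-\theta_kB_{k-1}y_{k-1}, \tag{7}$$

$$\beta_k=\frac{g_k^TB_{k-1}y_{k-1}}{u_{k-1}^Ty_{k-1}},\qquad \theta_k=\frac{g_k^Tu_{k-1}}{u_{k-1}^Ty_{k-1}}. \tag{8}$$

The search direction is

$$d_k=\hat d_k+\mu_kp_k, \tag{9}$$

where $p_k$ is a unit vector orthogonal to $g_k$ and to every $y_j$ with $\max\{0,k-n+2\}\le j<k$. These are at most $n-1$ conditions, so $p_k$ exists. It may be chosen by any fixed rule.

The step length comes from two parabolic interpolations. With $\phi(t)=f(x_k+tu_k)$ and $\delta=r_ks_k$, set

$$\bar t=\frac{-\phi'(0)\,r_k^2}{2[\phi(r_k)-\phi(0)-r_k\phi'(0)]},\qquad
t_k=\bar t-\frac{\delta\,[\phi(\bar t+\delta)-\phi(\bar t-\delta)]}{2[\phi(\bar t+\delta)-2\phi(\bar t)+\phi(\bar t-\delta)]}. \tag{10}$$

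After the step $x_{k+1}=x_k+t_ku_k$, we compute

$$y_k=\frac{g(x_{k+1}+r_{k+1}u_k)-g_{k+1}}{r_{k+1}} \tag{11}$$

and the inverse BFGS update

$$B_{k+1}=V_kB_kV_k^T+\frac{u_ku_k^T}{u_k^Ty_k},\qquad V_k=I-\frac{u_ky_k^T}{u_k^Ty_k}. \tag{12}$$

Uniform convexity makes $u_k^Ty_k$ and the denominators in (10) positive, so every $B_k$ is positive definite. As with (3), descent is automatic: with $B_{-1}=B_0$,

$$g_k^Td_k=-g_k^TB_{k-1}g_k<0. \tag{13}$$

**Algorithm 1** (a tilted preconditioned three-term CG algorithm, called TPCG). The algorithm stops whenever the gradient at an iterate is zero.

*Step 0:* Choose an initial point, $\varsigma\in(0,1/2)$, and $\rho\in(0,1)$. Let $\omega=2$.

*Step 1:* Starting from the current point with the direction $-g$, apply (2) and (3) until $\|g\|^\nu\le\omega^{-3}$. Take for $\alpha_k$ the largest of $1,\rho,\rho^2,\cdots$ with $f(x_k+\alpha_kd_k)\le f(x_k)+\varsigma\alpha_kg_k^Td_k$.

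*Step 2:* Begin a cycle: call the current point $x_0$ and let $k=0$. Form the matrix with columns $(g(x_0+r_0e_i)-g_0)/r_0$, where $e_1,\cdots,e_n$ are the coordinate vectors. If its symmetric part is positive definite, let $B_0$ be the inverse of that part. Otherwise go to Step 6.

*Step 3:* Compute $d_k$ and $t_k$ by (9) and (10). If

$$f(x_k+t_ku_k)\le f(x_k)+\varsigma t_kg_k^Tu_k, \tag{14}$$

move to $x_{k+1}=x_k+t_ku_k$. Otherwise stay at $x_k$ and go to Step 6.

*Step 4:* Go to Step 6 unless

$$\mu_k/\omega\le r_{k+1}\le\omega\mu_k. \tag{15}$$

*Step 5:* Compute (11) and (12), let $k:=k+1$, and go to Step 3.

*Step 6 (restart):* Let $\omega:=2\omega$ and go to Step 1.

We count Step 2 as $n$ iterations of the form (2) with zero step length. A pass through Steps 3–5 is one iteration, and it costs two gradients and five function values.

## 3. Convergence of Algorithm 1

Global convergence needs only the following assumption.

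*Assumption i.* $f$ is twice continuously differentiable, and there are constants $M\ge m>0$ such that

$$m\|d\|^2\le d^T\nabla^2f(x)d\le M\|d\|^2,\quad\forall x,d\in\Re^n. \tag{16}$$

In particular, $m\|x-x^*\|\le\|g(x)\|\le M\|x-x^*\|$.

A cycle begins with $s_0\le\omega^{-3}$. By (6), (15), and induction, $r_k$ and $s_k$ decrease as long as the tests are passed, and

$$\omega\mu_k\le r_k/\omega,\qquad r_ks_k\le r_{k+1}\le r_k/\omega. \tag{17}$$

The first relation holds whenever iteration $k$ is reached, and the second whenever that iteration passes (15).

**Theorem 2.** *Let Assumption i hold. Then every execution of Step 1 is finite, and Algorithm 1 either stops at $x^*$ or generates a sequence converging to $x^*$.*

*Proof.* In Step 1, (3) gives $g_k^Td_k=-\|g_k\|^2$. We bound $d_k$ as in [1]. The Armijo condition and (16) imply $\alpha_k\|d_k\|^2\le2\|g_k\|^2/m$. Also,

$$\|y_k^{WYL}\|\le2\|g_{k+1}-g_k\|\le2M\alpha_k\|d_k\|.$$

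Hence $\|d_{k+1}\|\le c_1\|g_{k+1}\|$ with $c_1=1+8M/m$. By (16), every positive $\alpha\le1/(Mc_1^2)$ satisfies the Armijo condition. Each iteration therefore reduces $f$ by at least a fixed multiple of $\|g_k\|^2$, and Step 1 is finite.

By convexity and (13), condition (14) fails if $t_k<0$. Thus $f$ never increases along the iterates. If there are infinitely many restarts, then $\omega\to\infty$ and the gradients at the beginnings of the cycles tend to zero. Otherwise the algorithm stops, or the last cycle is infinite and $r_k\to0$ by (17). In all cases the function values decrease to $f(x^*)$, and the conclusion follows from (16). □

## 4. The TPCG Algorithm's Order of Convergence

We now add a smoothness assumption. For $\nu=1$, Assumptions i and ii are the hypotheses of [1, Theorem 11].

*Assumption ii.* In some ball $N$ centered at $x^*$,

$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|^\nu,\quad\forall x,y\in N. \tag{18}$$

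Both assumptions hold throughout this section. Let $H=\nabla^2f(x^*)$ and $\langle a,b\rangle=a^THb$, and let $\|\cdot\|_H$ denote the associated vector and operator norms. Within a cycle, put

$$z_k=H^{-1}g_k,\quad v_k=\frac{d_k}{\|d_k\|_H},\quad F_k=B_kH-I,\quad \Pi_ka=a-\langle v_k,a\rangle v_k. \tag{19}$$

With respect to $\langle\cdot,\cdot\rangle$, the operator $F_k$ is self-adjoint and $\Pi_k$ is an orthogonal projection.

The constants in $O(\cdot)$ and the thresholds in "$\omega$ is large" depend only on $n,m,M,L,\nu,\varsigma$, and $N$. In particular, they do not depend on $k$ or $\omega$. All points used below lie within $O(r_0)$ of $x^*$. Since $r_0\le s_0\le\omega^{-3}$, they lie in $N$ when $\omega$ is large.

**Lemma 3.** *Let $\omega$ be large, suppose that a cycle reaches iteration $k$, and write $g_{k+1}=g(x_k+t_ku_k)$. Then $t_k=O(r_k)$ and*

$$g_{k+1}=g_k+t_kHu_k+O(r_ks_k), \tag{20}$$

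$$u_k^Tg_{k+1}=O\big((r_ks_k)^{1+\nu}\big). \tag{21}$$

*If $-g_k^Tu_k\ge c_2r_k$ with $c_2>0$, then (14) holds once $\omega$ exceeds a threshold that may also depend on $c_2$.*

*Proof.* Let $t^*$ minimize $\phi$. Then $-\phi'(0)=\phi''(\xi_1)t^*$ with $0\le\xi_1\le t^*\le r_k/m$. By Taylor's theorem, $\bar t=-\phi'(0)/\phi''(\xi_2)$ with $0\le\xi_2\le r_k$. So (18) gives $\bar t-t^*=O(r_ks_k)=O(\delta)$.

The central first difference quotient at $\bar t$ equals

$$\phi'(\bar t)+O(\delta^{1+\nu})=\phi''(\xi_3)(\bar t-t^*)+O(\delta^{1+\nu}),$$

and the second difference quotient equals $\phi''(\xi_4)$, where $\xi_3$ and $\xi_4$ are within $O(\delta)$ of $\bar t$. Therefore

$$t_k-t^*=(\bar t-t^*)\Big(1-\frac{\phi''(\xi_3)}{\phi''(\xi_4)}\Big)+O(\delta^{1+\nu})=O(\delta^{1+\nu}).$$

This gives (21) and $t_k=O(r_k)$, and (20) follows from (18).

By the trapezoidal rule,

$$\phi(t_k)-\phi(0)=\tfrac12t_k[\phi'(0)+\phi'(t_k)]+O(|t_k|^{2+\nu})=\tfrac12t_k\phi'(0)+O(r_k^2s_k).$$

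If $-\phi'(0)\ge c_2r_k$, then $t^*\ge c_2r_k/M$, so $t_k\ge c_2r_k/(2M)$ for large $\omega$. Since $\varsigma<1/2$ and $s_k\le\omega^{-3}$, (14) follows. □

**Lemma 4.** *Let $\omega$ be large. If iteration $k$ passes (14) and (15), and $\|F_k\|_H\le1$, then*

$$y_k=Hu_k+O(s_{k+1}), \tag{22}$$

$$F_{k+1}=\Pi_kF_k\Pi_k+O(s_{k+1}), \tag{23}$$

$$\hat d_{k+1}=-B_{k+1}g_{k+1}+O(r_{k+1}s_{k+1}). \tag{24}$$

*Proof.* Both points in (11) are within $O(r_{k+1})$ of $x^*$, which gives (22).

If $y_k$ is replaced by $Hu_k$ in (12), then $V_k=\Pi_k$ and $V_k^TH=H\Pi_k$. The resulting matrix, multiplied on the right by $H$, is

$$\Pi_kB_kH\Pi_k+I-\Pi_k=I+\Pi_kF_k\Pi_k.$$

Since $B_k=O(1)$, formula (12) is Lipschitz continuous in $y_k$ on the convex set $\{y:u_k^Ty\ge m,\ \|y\|\le M\}$, with constant $O(1)$. This set contains $y_k$ and $Hu_k$, so (22) implies (23).

Expanding (12) and comparing with (7), we get

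$$\hat d_{k+1}+B_{k+1}g_{k+1}=\theta_{k+1}(u_k-B_ky_k-V_kB_ky_k).$$

By (21) and (17), $\theta_{k+1}=O((r_ks_k)^{1+\nu})=O(r_{k+1}s_{k+1})$. This proves (24). □

The next lemma is the main step of the analysis.

**Lemma 5.** *There is a constant $\omega_0$ such that a cycle with $\omega\ge\omega_0$ never goes to Step 6.*

*Proof.* The matrix in Step 2 is $H+O(s_0)$. For large $\omega$, its symmetric part is positive definite and $F_0=O(s_0)$.

Put $K=\omega^{1/3}$. We prove by induction on $k$ that iterations $0,\cdots,k-1$ pass (14) and (15), and that the following bounds hold for nonnegative indices $i,j$:

$$r_{i+1}\ge m\mu_i/2,\qquad i<k, \tag{25}$$

$$\|F_i\|_H\le Ks_{i-n+1},\qquad i\le k, \tag{26}$$

$$|\langle v_j,v_i\rangle|\le\frac{s_{j+1}}{Ks_{i-n+1}},\qquad i-n+1\le j<i<k, \tag{27}$$

$$|\langle v_j,z_k\rangle|\le Ks_{j+1}r_{k-1},\qquad k-n+1\le j<k. \tag{28}$$

For $k=0$ only (26) is required, and it holds for large $\omega$. Assume the statement for $k$, and write $\sigma=s_{k-n+1}$. Note that $s_k\le\sigma\le\omega^{-3}$ and that (26) gives $\|F_i\|_H\le1$. The index $j$ is nonnegative throughout.

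*(a) The preconditioner on recent directions.* By (23), $F_{j+1}v_j=O(s_{j+1})$. If $j<i\le j+n-1$ and (26) and (27) hold at $i$, then

$$\|F_i\Pi_iv_j\|_H\le\|F_iv_j\|_H+\|F_i\|_H|\langle v_j,v_i\rangle|\le\|F_iv_j\|_H+s_{j+1}. \tag{29}$$

If iteration $i$ passes both tests, (23) then gives $\|F_{i+1}v_j\|_H\le\|F_iv_j\|_H+O(s_{j+1})$. Using this at most $n-1$ times, we obtain

$$F_kv_j=O(s_{j+1}),\qquad k-n\le j<k. \tag{30}$$

The constant is independent of $K$, because $K$ cancels in (29). The derivation uses (26) and (27) only for $i<k$.

*(b) The new direction.* Let $w_k=d_k+z_k$. By (9) and (24), or by the definition of $\hat d_0$ when $k=0$,

$$w_k=\mu_kp_k-F_kz_k+O(r_ks_k). \tag{31}$$

Hence $w_k=O(\omega\sigma r_k)=O(\omega^{-2}r_k)$. Since $d_k=-H^{-1}g_k+w_k$, both $\|d_k\|_H$ and $-g_k^Tu_k$ lie between fixed positive multiples of $r_k$. By Lemma 3, (14) holds.

For $k-n+2\le j<k$, the condition $p_k^Ty_j=0$ and (22) give $\langle v_j,p_k\rangle=O(s_{j+1})$. Using (30), (31), the self-adjointness of $F_k$, and $\mu_k\le r_k$, we get

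$$\langle v_j,w_k\rangle=O(s_{j+1}r_k),\qquad k-n+2\le j<k. \tag{32}$$

For $j=k-n+1$ we have $\mu_k=\omega s_{j+1}r_k$, so (30) and (31) give $\langle v_j,w_k\rangle=O(\omega s_{j+1}r_k)$.

If $k\ge1$, then (25) yields $r_{k-1}/r_k\le2/(m\omega\sigma)$. Together with (28), these estimates show that, for $k-n+1\le j<k$,

$$|\langle v_j,v_k\rangle|=O\Big(Ks_{j+1}\frac{r_{k-1}}{r_k}+\omega s_{j+1}\Big)=O\Big(\frac K\omega+\omega\sigma\Big)\frac{s_{j+1}}\sigma=O(K^{-2})\frac{s_{j+1}}{\sigma}.$$

For large $\omega$, this proves (27), and hence (29), at $i=k$.

In particular, if $k\ge n-1$, the $n$ vectors $v_{k-n+1},\cdots,v_k$ have unit $H$-norm and mutual inner products of size at most $1/K$. For large $\omega$ they form a basis, and

$$\|a\|_H=O\Big(\max_{k-n+1\le j\le k}|\langle v_j,a\rangle|\Big),\qquad
\|F\|_H=O\Big(\max_{k-n+1\le j\le k}\|Fv_j\|_H\Big) \tag{33}$$

for every vector $a$ and matrix $F$.

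*(c) The size of the new gradient.* Since $\Pi_kd_k=0$, we have $\Pi_kz_k=\Pi_kw_k$. So (20) and (21) give

$$z_{k+1}=\Pi_kw_k+O(r_ks_k). \tag{34}$$

Because $\langle z_k,p_k\rangle=g_k^Tp_k=0$,

$$\langle v_k,p_k\rangle=\frac{\langle w_k,p_k\rangle}{\|d_k\|_H}=O(\omega\sigma). \tag{35}$$

We claim that

$$\Pi_kF_kz_k=O(Ks_{k-n+2}r_k)=O(K^{-2}\mu_k). \tag{36}$$

If $k\le n-2$, then $s_{k-n+2}=s_0=\sigma$ and (36) follows from (26). If $k\ge n-1$, consider

$$\langle v_j,\Pi_kF_kz_k\rangle=\langle F_k\Pi_kv_j,z_k\rangle.$$

This is zero for $j=k$. For $k-n+1\le j<k$, it is $O(s_{j+1}r_k)=O(s_{k-n+2}r_k)$ by (29) and (30). Thus (33) gives (36).

Combining (31) and (34)–(36) with $r_ks_k\le\mu_k/\omega$, we find

$$z_{k+1}=\mu_k\big(p_k+O(K^{-2})\big).$$

Since $g_{k+1}=Hz_{k+1}$ and $\|p_k\|=1$, it follows that $m\mu_k/2\le r_{k+1}\le2M\mu_k$ for large $\omega$. This proves (15), and also (25) at $i=k$.

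*(d) The components of the new gradient.* By (31), (35), and $\omega\mu_k\le r_k$,

$$\langle v_k,w_k\rangle=O(\mu_k\omega\sigma+K\sigma r_k+r_ks_k)=O(K\sigma r_k).$$

For $k-n+2\le j<k$, we use (34), (32), and (27) at $i=k$ to obtain

$$\langle v_j,z_{k+1}\rangle=\langle v_j,w_k\rangle-\langle v_k,w_k\rangle\langle v_j,v_k\rangle+O(r_ks_k)=O(s_{j+1}r_k).$$

The factor $K$ has again canceled. For $j=k$, (21) and (17) give

$$\langle v_k,z_{k+1}\rangle=O(r_{k+1}s_{k+1})=O(s_{k+1}r_k).$$

So (28) holds at $k+1$ for large $\omega$.

*(e) The new preconditioner.* If $k\le n-2$, at most $n-1$ applications of (23) give $F_{k+1}=O(s_0)=O(s_{k-n+2})$. If $k\ge n-1$, part (a) now applies with $k+1$ in place of $k$. It gives $F_{k+1}v_j=O(s_{j+1})$ for $k-n+1\le j\le k$, so $F_{k+1}=O(s_{k-n+2})$ by (33). In both cases (26) holds at $i=k+1$ for large $\omega$.

Only finitely many lower bounds on $\omega$ were imposed, and none depends on $k$. This completes the induction. □

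We can now prove the main theorem. The passage from an error recurrence to an order of convergence is classical (see [15]).

**Theorem 6.** *Let Assumptions i and ii hold and let $n\ge2$. From any initial point, Algorithm 1 restarts only finitely often. Suppose that it does not stop at $x^*$, number all its iterates consecutively, and put $\varepsilon_k=\|x_k-x^*\|$. Then there is $c>0$ such that, for all large $k$,*

$$c^{-1}\varepsilon_k\,\varepsilon_{k-n+2}^\nu\le\varepsilon_{k+1}\le c\,\varepsilon_k\,\varepsilon_{k-n+2}^\nu. \tag{37}$$

*Moreover, $\lambda^{-k}\ln(1/\varepsilon_k)$ has a finite positive limit. Consequently,*

$$\lim_{k\to\infty}\frac{\ln\varepsilon_{k+j}}{\ln\varepsilon_k}=\lambda^j,\qquad j=1,2,\cdots. \tag{38}$$

*Proof.* Each restart doubles $\omega$, so Lemma 5 bounds the number of restarts. By Theorem 2, a run that does not stop ends in an infinite cycle. A shift of the index does not affect the assertions, so we use the numbering of this cycle. Every iteration in it passes (15), that is,

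$$r_kr_{k-n+2}^\nu\le r_{k+1}\le\omega^2r_kr_{k-n+2}^\nu.$$

Since $m\varepsilon_k\le r_k\le M\varepsilon_k$, this gives (37).

Let $a_k=\ln(1/r_k)$. Then

$$a_{k+1}=a_k+\nu a_{k-n+2}-b_k,\qquad0\le b_k\le2\ln\omega.$$

For $X_k=(a_k,\cdots,a_{k-n+2})^T\in\Re^{n-1}$, this reads $X_{k+1}=PX_k-b_ke_1$. The companion matrix $P$ is nonnegative and irreducible and has a positive diagonal entry, so it is primitive. Its Perron root is $\lambda$, and $(P/\lambda)^k$ converges by the Perron–Frobenius theorem. Hence

$$\lambda^{-k}X_k=(P/\lambda)^kX_0-\sum_{i=0}^{k-1}\lambda^{-i-1}b_i(P/\lambda)^{k-1-i}e_1$$

converges by dominated convergence.

To see that the limit is positive, put $a_k'=a_k-(2/\nu)\ln\omega$. Then $a'_{k+1}\ge a'_k+\nu a'_{k-n+2}$. Also $a'_j=a'_0>0$ for $j\le0$, because $s_0\le\omega^{-3}$. By (5) and induction, $a'_k\ge a'_0\lambda^k$. Finally, $\ln(1/\varepsilon_k)-a_k$ is bounded, and the assertions follow. □

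**Corollary 7.** *Let the hypotheses of Theorem 6 hold with $\nu=1$, and suppose that Algorithm 1 does not stop. Then*

$$\limsup_{k\to\infty}\frac{\|x_{k+n}-x^*\|}{\|x_k-x^*\|^4}<\infty, \tag{39}$$

*and $\|x_{k+n}-x^*\|=o(\|x_k-x^*\|^q)$ for every $q<\lambda^n$. Here $\lambda^n>4$ for $n\ge3$, and $\lambda^n\sim n/\ln n$ as $n\to\infty$.*

*Proof.* The estimate with exponent $q$ follows from (38). By (5),

$$\lambda^n=\frac{\lambda^2}{\lambda-1}=4+\frac{(\lambda-2)^2}{\lambda-1}.$$

For $n\ge3$ we have $\lambda<2$, so $\lambda^n>4$ and (39) follows. For $n=2$, (37) gives $\varepsilon_{k+1}\le c\varepsilon_k^2$, which implies (39).

The number $\xi=\lambda-1$ satisfies $(n-2)\ln(1+\xi)=\ln(1/\xi)$. Hence $\xi\to0$ and $n\xi\sim\ln(1/\xi)$. Taking logarithms gives $\ln(1/\xi)\sim\ln n$. Therefore $\lambda^n\sim1/\xi\sim n/\ln n$. □

## 5. Optimality of the Order

We first specify the methods to which the lower bounds apply. For $0<m<M$ and $L>0$, let $\mathcal F$ be the class of twice continuously differentiable functions satisfying (16) and (18) on all of $\Re^n$. Write $\ell_k=x_k+\Re d_k$ for the $k$th search line.

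**Definition 8.** A *line search method* is a deterministic rule that generates (2) for every $f\in\mathcal F$, in such a way that $x_k$ and $d_k$ depend on $f$ only through

(a) the values of $f$ and $g$ at $x_0$ and on the whole lines $\ell_0,\cdots,\ell_{k-1}$.

The method is *standard* if

(b) it chooses $x_k$ from $f(x_0)$, the values of $f$ on $\ell_0,\cdots,\ell_{k-1}$, and $g_0,\cdots,g_{k-1}$, and it chooses $d_k$ from these data and $g_k$.

A method that stops is regarded as continuing with zero steps.

Storage and arithmetic are unrestricted, and the method may know $m,M,L$, and $\nu$. Algorithm 1 is a line search method.

The values of $f$ on $\ell_k$ determine $g(x_k+\alpha d_k)^Td_k$ for all $\alpha$. Standard methods may therefore use exact, Armijo, or Wolfe searches, as well as the initial step length of [1]. In particular, RWYL and the classical CG and quasi-Newton methods are standard.

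The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [16]. For doubly exponential lower bounds in a different model, that of second-order methods, see [17]. The following lemma allows us to move the minimizer without changing the data already seen. Let $\|\psi\|_*$ be the sum of the suprema of $|\psi|$, $\|\nabla\psi\|$, and $\|\nabla^2\psi\|$ and the $\nu$-Hölder constant of $\nabla^2\psi$.

**Lemma 9.** *Let $A\subset W$ be affine subspaces of $\Re^n$, let $a\in A$, and let $0<h\le R\le1$. Suppose that $\operatorname{dist}(c,W)\ge h$, that $b$ is orthogonal to $A-a$, and that $|b^T(c-a)|\le h\|b\|$. Then there is a smooth function $\psi$, supported in the open ball with center $c$ and radius $R$, such that*

$$\psi|_W=0,\qquad\nabla\psi|_A=0,\qquad\nabla\psi(c)=b,\qquad\|\psi\|_*\le\frac{C_0\|b\|}{hR^\nu}, \tag{40}$$

*where $C_0$ depends only on $n$.*

*Proof.* Let $D=\operatorname{dist}(c,W)$. If $D\ge R$, the ball misses $W$, and we put $Q(x)=b^T(x-c)$.

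If $D<R$, let $e$ be the unit vector pointing to $c$ from its projection on $W$, so that $e^T(c-a)=D$. Put

$$Q(x)=[e^T(x-a)]\,[v^T(x-a)],\qquad v=\frac bD-\frac{b^T(c-a)}{2D^2}\,e.$$

The first factor vanishes on $W$, and both factors vanish on $A$. Since $v^T(c-a)=b^T(c-a)/(2D)$, we have $\nabla Q(c)=b$. Moreover $\|v\|\le3\|b\|/(2h)$, and on the ball the two factors are bounded by $2R$ and $2\|b\|R/h$.

In both cases let $\psi(x)=\chi((x-c)/R)Q(x)$, where $\chi$ is a fixed smooth function that is supported in the open unit ball and equals $1$ near $0$. The first three properties in (40) hold. By the product rule,

$$\|\nabla^i\psi\|\le C\|b\|R^{2-i}/h,\qquad i=0,1,2,3,$$

with $C$ depending only on $n$. It follows that

$$\|\nabla^2\psi(x)-\nabla^2\psi(y)\|\le\frac{2C\|b\|}h\min\Big\{1,\frac{\|x-y\|}R\Big\}\le\frac{2C\|b\|}{hR^\nu}\|x-y\|^\nu.$$

Since $R\le1$, the last property follows. □

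**Theorem 10.** *Let $n\ge2$, $0<m<M$, $L>0$, and $\nu\in(0,1]$. There is a constant $C$, depending only on these numbers, with the following properties.*

*(a) For every line search method and every $x_0$, there is $f\in\mathcal F$ with $\|x_0-x^*\|\le3$ and*

$$\|x_k-x^*\|\ge\exp(-C\lambda^k),\quad\forall k\ge0. \tag{41}$$

*(b) For every standard method, the same statement holds with $\tau$ in place of $\lambda$.*

*Proof.* Let $l=n-2$ in case (a) and $l=n-1$ in case (b). Fix $\eta>0$ with

$$\eta\le\frac m{4M},\qquad4C_0M\eta\le\min\Big\{\frac{M-m}2,L\Big\}. \tag{42}$$

Define $h_j=1$ for $j\le0$ and

$$h_{k+1}=\eta\,2^{-k}h_kh_{k-l}^\nu,\qquad k\ge0. \tag{43}$$

Then $h_{k+1}\le\eta h_k$.

We construct functions $f_k\in\mathcal F$ with minimizers $c_k$, such that the method produces the same $x_0,\cdots,x_k$ and $d_0,\cdots,d_k$ on every $f_i$ with $i\ge k$. Put $W_0=\{x_0\}$ and

$$\begin{aligned}
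W_{k+1}&=x_k+\operatorname{span}\{d_j:\max\{0,k-n+2\}\le j\le k\},\\
A_k&=x_k+\operatorname{span}\{d_j:\max\{0,k-n+2\}\le j<k\}.
\end{aligned}$$

By (2), we have $x_k\in A_k\subset W_k\cap W_{k+1}$ and $\ell_k\subset W_{k+1}$. Also $\dim W_{k+1}\le n-1$.

The construction will ensure that

$$\operatorname{dist}(c_k,W_k)\ge2h_k,\qquad\|c_{k+1}-c_k\|\le\frac{2M}mh_{k+1}. \tag{44}$$

Summing the second inequality gives $\|c_i-c_j\|\le(4M/m)\eta h_j\le h_j$ for $i\ge j$. Thus, for the indices already constructed,

$$\operatorname{dist}(c_i,W_j)\ge h_j,\qquad i\ge j\ge0. \tag{45}$$

Begin with $f_0(x)=\frac{m+M}4\|x-c_0\|^2$, where $\|c_0-x_0\|=2$.

*Moving the minimizer.* Given $f_k$, run the method on it to obtain $x_k$ and $d_k$. Choose a unit vector $e$ orthogonal to $W_{k+1}-x_k$, with $e^T(c_k-x_k)\ge0$. If $e^T(c_k-x_k)\ge2h_{k+1}$, take $f_{k+1}=f_k$, and (44) continues to hold.

Otherwise, define $c_{k+1}$ by $\nabla f_k(c_{k+1})=2Mh_{k+1}e$. This is possible because $\nabla f_k$ is a bijection by (16). Then

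$$c_{k+1}-c_k=2Mh_{k+1}G^{-1}e,$$

where $G$ is the average of $\nabla^2f_k$ on the segment joining the two points. Its eigenvalues lie in $[m,M]$. This gives the second inequality in (44), and

$$2h_{k+1}\le e^T(c_{k+1}-x_k)\le\Big(2+\frac{2M}m\Big)h_{k+1}\le h_k. \tag{46}$$

So the first inequality in (44) holds at $k+1$.

By (45) and (46), Lemma 9 applies with

$$A=A_k,\quad W=W_k,\quad a=x_k,\quad c=c_{k+1},\quad h=h_k,\quad R=h_{k-l},\quad b=-2Mh_{k+1}e.$$

Let $\psi_k$ be the resulting function and put $f_{k+1}=f_k+\psi_k$. By (43), $\|\psi_k\|_*\le2C_0M\eta2^{-k}$. The sum of these bounds is $4C_0M\eta$, so (42) shows that $f_{k+1}\in\mathcal F$. Its gradient vanishes at $c_{k+1}$, which is therefore its minimizer.

*Preserving the data.* By (45), the support of $\psi_k$ misses every $W_j$ with $j\le k-l$. It therefore misses the iterates $x_j$ with $j\le k-l$ and the lines $\ell_j$ with $j<k-l$.

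The remaining iterates up to $x_k$ lie in $A_k$, where $\psi_k$ and $\nabla\psi_k$ vanish. In case (a), the remaining lines up to $\ell_{k-1}$ also lie in $A_k$. In case (b), they lie in $W_k$, where $\psi_k$ vanishes. In each case, all the data that determine $x_0,\cdots,x_k$ and $d_0,\cdots,d_k$ in Definition 8 are unchanged.

*Passing to the limit.* The series of perturbations converges in $\|\cdot\|_*$, so $f_k$ tends to a function $f\in\mathcal F$. By (44), $c_k$ converges. Its limit is the minimizer $x^*$ of $f$, because $\nabla f_k\to\nabla f$ uniformly. Since the data were preserved at each stage, the method generates the constructed iterates when applied to $f$. We have $\|x^*-c_0\|\le1$, so $\|x_0-x^*\|\le3$. By (45),

$$\|x_k-x^*\|\ge\operatorname{dist}(x^*,W_k)\ge h_k.$$

It remains to estimate $h_k$. Let $\zeta>1$ solve $\zeta^{l+1}=\zeta^l+\nu$, so that $\zeta=\lambda$ in case (a) and $\zeta=\tau$ in case (b). Put

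$$Z_k=\max_{-l\le j\le k}\zeta^{-j}\ln(1/h_j).$$

Then $Z_0=0$, and (43) gives

$$Z_{k+1}\le Z_k+\zeta^{-k-1}\big(k\ln2+\ln(1/\eta)\big).$$

The increments are summable, so $Z_k\le C$ with $C$ independent of the method. Hence $h_k\ge\exp(-C\zeta^k)$. □

For each fixed $f\in\mathcal F$ and $x_0$, Theorem 6 shows that Algorithm 1 reaches $\|x_k-x^*\|\le\epsilon$ within

$$\frac{\ln\ln(1/\epsilon)}{\ln\lambda}+O(1)$$

iterations as $\epsilon\to0$. By Theorem 10(a), every line search method needs this many iterations on some $f\in\mathcal F$, up to the additive constant. Table 1 compares the $n$-step orders for $\nu=1$.

**Table 1:** Orders over $n$ iterations for $\nu=1$, computed from (5).

| $n$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Guarantee (4) for RWYL | 2 | 2 | 2 | 2 | 2 |
| Worst-case bound $\tau^n$ for standard methods | 2.62 | 3.15 | 3.63 | 6.06 | 29.9 |
| Order $\lambda^n$ of TPCG | 4 | 4.24 | 4.61 | 6.90 | 30.7 |

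## 6. Conclusions

For uniformly convex functions of $n\ge2$ variables with a $\nu$-Hölder Hessian and known $\nu$, the best worst-case order of a deterministic line search method is the root $\lambda>1$ of $\lambda^{n-1}=\lambda^{n-2}+\nu$. A preconditioned three-term CG algorithm attains it, eventually using two gradients per iteration. Gradients at the iterates alone do not suffice. For $\nu=1$, the $n$-step order $2$ in [1] is raised to $\lambda^n\ge4$, which grows like $n/\ln n$.

Three questions remain. (i) The algorithm stores a matrix, and we have not determined the best order under an $O(n)$ storage limit. (ii) Optimality is proved per search line and for deterministic methods; the exact optimal order per gradient evaluation and the effect of randomization are not settled here. (iii) The convergence results are asymptotic and assume exact arithmetic. No numerical experiments are reported, and a floating-point implementation would need safeguards for the difference steps in (10) and (11).

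## References

[1] G. Wu, Y. Li, and G. Yuan, "A three-term conjugate gradient algorithm with quadratic convergence for unconstrained optimization problems," *Mathematical Problems in Engineering*, vol. 2018, Article ID 4813030, 2018.

[2] A. I. Cohen, "Rate of convergence of several conjugate gradient algorithms," *SIAM Journal on Numerical Analysis*, vol. 9, pp. 248–259, 1972.

[3] D.-H. Li and B.-S. Tian, "n-step quadratic convergence of the MPRP method with a restart strategy," *Journal of Computational and Applied Mathematics*, vol. 235, pp. 4978–4990, 2011.

[4] W. Burmeister, "Die Konvergenzordnung des Fletcher-Powell-Algorithmus," *Zeitschrift für Angewandte Mathematik und Mechanik*, vol. 53, pp. 693–699, 1973.

[5] K. Ritter, "On the rate of superlinear convergence of a class of variable metric methods," *Numerische Mathematik*, vol. 35, pp. 293–313, 1980.

[6] M. J. D. Powell, "On the rate of convergence of variable metric algorithms for unconstrained optimization," in *Proceedings of the International Congress of Mathematicians*, Warsaw, 1983.

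[7] G. Schuller, "On the order of convergence of certain quasi-Newton methods," *Numerische Mathematik*, vol. 23, pp. 181–192, 1974.

[8] A. Griewank, S. Schlenkrich, and A. Walther, "A quasi-Newton method with optimal r-order without independence assumption," MATHEON preprint, 2006.

[9] "Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence," preprint, arXiv:2612.45875.

[10] B. Liu, C. Li, and Z. Wen, "The minimum Q-order of BFGS with exact line search is one," preprint, arXiv:2609.00596, 2026.

[11] L. Zhang, W. Zhou, and D. Li, "Some descent three-term conjugate gradient methods and their global convergence," *Optimization Methods and Software*, vol. 22, pp. 697–711, 2007.

[12] J. W. Daniel, "The conjugate gradient method for linear and nonlinear operator equations," *SIAM Journal on Numerical Analysis*, vol. 4, pp. 10–26, 1967.

[13] L. Nazareth, "A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms," *SIAM Journal on Numerical Analysis*, vol. 16, pp. 794–800, 1979.

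[14] W. B. Gragg and G. W. Stewart, "A stable variant of the secant method for solving nonlinear equations," *SIAM Journal on Numerical Analysis*, vol. 13, pp. 889–903, 1976.

[15] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[17] Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," *Mathematical Programming*, vol. 178, pp. 327–360, 2019.
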